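# Adaptive inference from a stabilized $L_\infty$ estimator in linear regression with symmetric noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

The $L_\infty$ estimator can converge much faster than least squares, but it is unstable under heterogeneous noise and its limiting distribution is not pivotal. We construct a stabilized version, computed from a short sequence of convex programs, together with a confidence interval for each linear combination of the coefficients. The design may be any fixed design whose leverages are at most a small constant times $1/(\log n\log\log n)$. The intervals have coverage at least $1-1/n$ whenever the noise variables are independent and symmetric. If they also share an unknown log-concave density, then with high probability the length of every interval is within a polylogarithmic factor of the minimax root mean squared error for that combination and that design, computed with the density known. The same holds for symmetric beta noise on a common interval, with unknown shape parameters that vary arbitrarily between observations within a bounded subset of $[1,\infty)$.

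**Key words:** $L_\infty$ estimator, analytic center, adaptive estimation, finite sample inference, non-regular regression.

## 1 Introduction

We study the linear model

$$Y_i=x_i^T\beta+\varepsilon_i\qquad(i=1,\dots,n),\tag{1}$$

where the $x_i$ are fixed non-zero vectors spanning $\mathbb R^p$ and $n\ge3$. Write $X$ for the design matrix, $h_i=x_i^T(X^TX)^{-1}x_i$ for the leverages and $h=\max_ih_i$.

The $L_\infty$ estimator makes the largest absolute residual as small as possible. Knight (2020) found its limiting distribution for fixed $p$. If the noise is i.i.d. and bounded, with mass of order $t^\alpha$ within $t$ of each endpoint, the rate is $n^{-1/\alpha}$. For uniform noise this is $1/n$. Knight also showed that the gain is fragile, since heterogeneous noise can make the estimator inconsistent. He asked whether a modification could recover the rate $n^{-1/2}$ in such cases, gave a heuristic analysis of one candidate, and left inference aside.

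We show that one procedure, which is told nothing about the noise, can be valid, stable and nearly efficient. Suppose that the $\varepsilon_i$ are independent and symmetric and that $h$ is at most a small constant times $1/(\log n\log\log n)$. This allows $p$ to be almost proportional to $n$. The procedure returns an estimate $\widetilde\beta$ and intervals $c^T\widetilde\beta\pm W(c)$ with three properties.

1. Each interval covers $c^T\beta$ with probability at least $1-1/n$. No moments, densities or common distribution are needed (Theorem 1).
2. With the same probability, $W(c)$ is at most a constant times $(\log n\log\log n)^{1/2}\max_i|\varepsilon_i|\,\{c^T(X^TX)^{-1}c\}^{1/2}$ (Theorem 1). If the noise is bounded and reaches its boundary on a sufficiently large unknown set of observations, the fast rate holds up to logarithms in the directions spanned by that set (Theorem 2).
3. If the noise is i.i.d. log-concave, or heterogeneous log-concave with a common edge in the sense of (A3) below, then with high probability $W(c)$ is within a polylogarithmic factor (times the edge constant in (A3)) of the minimax error for $c^T\beta$ with all densities known. This holds for every $c$ (Theorem 3).

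The closest results concern Euclidean error under random designs. Yi and Neykov (2024) bound this error for the $L_\infty$ estimator under uniform noise. Compton and Schramm (2026), building on Kao *et al.* (2024), show that $L_q$ regression with a data-driven $q$ adapts to i.i.d. symmetric log-concave noise up to logarithms, for i.i.d. well-conditioned sub-Gaussian covariates. Wang and Gao (2026) remove the logarithms in the location model. Our results concern each contrast of a fixed design, allow heterogeneous noise and supply confidence intervals. For uniform noise, a Euclidean bound gives at best $p/n$ for a single coefficient. For balanced designs our intervals have length $\sqrt p/n$ up to logarithms.

The results have limits. Symmetry is used throughout. The procedure is randomized, and its constants are too conservative for direct practical use. We claim near-optimality only under (A3), and there a gap of logarithmic size remains. Examples 2 and 4 show that a leverage condition and one logarithmic factor are unavoidable.

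## 2 Preliminaries

The $L_\infty$ estimator lowers $\gamma$ until the polytope

$$\{\phi:\ |Y_i-x_i^T\phi|\le\gamma\ \text{ for all } i\}$$

is about to become empty. The fit is then typically determined by $p+1$ observations. Knight's LS-Chebyshev estimator keeps these constraints and minimizes $\gamma^2$ plus the mean squared residual. This change does not always help.

EXAMPLE 1. In the location model, let $M$ be the midrange and $\rho$ half the range. The LS-Chebyshev estimator minimizes $(\rho+|\phi-M|)^2+(\phi-\bar Y)^2$. Since $|M-\bar Y|\le\rho$, the minimizer is always $M$. For the symmetric beta density

$$f_\alpha(t)\propto(\gamma_0^2-t^2)^{\alpha-1}\qquad(|t|<\gamma_0)\tag{2}$$

its rate is therefore $n^{-1/\alpha}$, which is slower than that of the mean when $\alpha>2$.

We will instead relax each constraint by a multiple of the current uncertainty of its fitted value, and take the analytic center of the relaxed polytope. Analytic center estimators were studied for fixed $p$ by Bai *et al.* (2000) and Knight (2010). Controlling leverages in a logarithmic barrier is an idea from linear programming (Vaidya, 1996; Lee and Sidford, 2014). Our update of the relaxations is related to the iteration of Cohen and Peng (2015) for Lewis weights. Conditioning on the magnitudes of symmetric errors is a classical route to finite sample inference; Csáji *et al.* (2015) use it to build regions for the whole vector $\beta$ around least squares.

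Below, $C$ is an absolute constant that may change between occurrences, $\preceq$ is the positive semidefinite order, and $\|c\|_{G^{-1}}=(c^TG^{-1}c)^{1/2}$. We often use the inequality $xx^T\preceq(x^TVx)V^{-1}$ for positive definite $V$. We also need two standard results.

**Matrix Chernoff bound** (Tropp, 2012, Theorem 1.1). Let $Z_i$ be independent positive semidefinite $p\times p$ matrices with $\sum EZ_i=M$ and $Z_i\preceq M/\mu$. Then

$$P\Big(\tfrac12M\preceq\sum Z_i\preceq2M\Big)\ge1-2pe^{-\mu/8}.\tag{3}$$

**Concentration on the cube** (Boucheron *et al.*, 2013, Theorem 5.3). Let $\eta$ be uniform on $\{-1,1\}^N$, and let $\eta^{(i)}$ be $\eta$ with coordinate $i$ reversed. If $\sum_i\{F(\eta)-F(\eta^{(i)})\}^2\le v$ for every $\eta$, then

$$P(|F-EF|\ge u)\le2e^{-u^2/v}.\tag{4}$$

The next lemma shows that every contrast of an analytic center has nearly Gaussian tails when the barrier has small leverages. Coordinatewise analyses of smooth M-estimators in high dimensions appear in Lei *et al.* (2018). Here only the signs of the noise are random, and the design enters only through the leverages.

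LEMMA 1. *Let $g_i>a_i\ge0$ for $i=1,\dots,N$, and put $S_i=g_i-a_i$. Suppose that $G=\sum x_ix_i^T/S_i^2$ is invertible and that $\|x_i\|_{G^{-1}}\le\delta S_i$ for all $i$, where $\delta\le1/30$. For independent uniform signs $\eta_i$, let $\widehat d$ minimize*

$$-\sum_{i=1}^N\log\{g_i^2-(\eta_ia_i-x_i^Td)^2\}.$$

*Then for every $c$ and every $u>0$,*

$$P\big(|c^T\widehat d|>u\|c\|_{G^{-1}}\big)\le2e^{-(u/45)^2}+2Ne^{-1/(90\delta)^2}.$$

**Proof.** Change coordinates so that $G=I$, and put $v_i=x_i/S_i$. Then $\sum v_iv_i^T=I$ and $|v_i|\le\delta$. Up to a constant the objective is $\sum\varphi_i(\eta_iv_i^Td)$, where

$$\varphi_i(t)=-\log(1+t)-\log(1-k_it),\qquad k_i=S_i/(g_i+a_i)\in(0,1].$$

Redefine $\varphi_i$ outside $[-1/2,1/2]$, keeping it twice continuously differentiable, so that $\varphi_i''=1$ for $|t|\ge1$ and $\varphi_i''$ is linear on the two intervals between. Then $4/9\le\varphi_i''\le8$ and $\varphi_i''$ is $16$-Lipschitz. Since $|\varphi_i'(0)|\le1$, we also have $|\varphi_i'(t)+\varphi_i'(-t)|\le10$ for all $t$.

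Let $F_\eta$ be the modified objective and $d(\eta)$ its minimizer. Since $d(-\eta)=-d(\eta)$, we have $E\,d(\eta)=0$.

Fix $\eta$ and put $\Delta_i=d(\eta^{(i)})-d(\eta)$. The objectives $F_\eta$ and $F_{\eta^{(i)}}$ differ in one term, so

$$\nabla F_\eta(d(\eta)+\Delta_i)=\theta_iv_i\quad\text{with }|\theta_i|\le10.$$

Strong convexity gives $|\Delta_i|\le23\delta$. With $Q=\nabla^2F_\eta(d(\eta))\succeq\frac49I$, Taylor's formula gives

$$\theta_iv_i=Q\Delta_i+\sum_jB_{ij}v_j,\qquad|B_{ij}|\le8(v_j^T\Delta_i)^2.$$

Let $D$ be the matrix with rows $\Delta_i^T$. The matrix with rows $v_j^T$ has operator norm one, so $\|D\|\le\frac94(10+\|B\|)$. The absolute row sums of $B$ are at most $8(23\delta)^2$. Its absolute column sums are at most $8\delta^2\|D\|^2$. By the Schur test, $\|B\|\le184\delta^2\|D\|$. Since $\delta\le1/30$, it follows that $\|D\|\le45$.

Thus $\sum_i(c^T\Delta_i)^2\le45^2|c|^2$ for every $\eta$ and $c$, and (4) gives

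$$P(|c^Td(\eta)|\ge u|c|)\le2e^{-(u/45)^2}\qquad(c\ne0).$$

Apply this also to $v_1,\dots,v_N$. Outside an event of probability $2Ne^{-1/(90\delta)^2}$, we have $|v_i^Td(\eta)|<1/2$ for all $i$. Then $d(\eta)$ is a stationary point of the original strictly convex objective, so it equals $\widehat d$. $\square$

## 3 Finite sample theory for symmetric noise

Fix integers $m\ge\log n$ and $1\le r\le m$. The error probability will be $e^{-m}$, and $r$ is the number of rounds. The statements in section 1 use the *default values* $m=\lceil\log n\rceil$ and $r=\lceil\log_2\log n\rceil$. Let $A$ be a sufficiently large absolute constant, and put

$$L=A\sqrt{mr},\qquad K=32L.$$

Our conditions are the following.

(A1) $\varepsilon_i=\eta_i|\varepsilon_i|$, where the $\eta_i$ are independent uniform signs, independent of $(|\varepsilon_1|,\dots,|\varepsilon_n|)$.

(A2) $h\le1/(25K^2)$.

Independent symmetric noise satisfies (A1), but the magnitudes may also be dependent.

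**The estimator.** Independently of the data, draw disjoint batches $I_1,\dots,I_r$ as follows. Start from $U_1=\{1,\dots,n\}$. Put each member of $U_k$ into $I_k$ independently with probability $1/(4r)$, and set $U_{k+1}=U_k\setminus I_k$.

Let $b_0$ be the least squares estimate. If all its residuals vanish, return $\widetilde\beta=b_0$ and $W=0$. Otherwise let $\bar\gamma$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least twice the largest absolute residual.

A *pass at level* $\gamma\in(0,\bar\gamma]$ starts from $t_{i0}=2L\bar\gamma\sqrt{h_i}$ and performs these steps for $k=1,\dots,r$.

(i) Stop and *reject* $\gamma$ if $|Y_i-x_i^Tb_{k-1}|>\gamma+t_{i,k-1}$ for some $i\le n$, or if $\{x_i:i\in I_k\}$ does not span $\mathbb R^p$.

(ii) Let $b_k$ minimize

$$-\sum_{i\in I_k}\log\{(\gamma+4t_{i,k-1})^2-(Y_i-x_i^T\phi)^2\}.$$

(iii) Put

$$\widehat G_k=\sum_{i\in I_k}\frac{x_ix_i^T}{(\gamma+4t_{i,k-1}-|Y_i-x_i^Tb_k|)^2},\qquad W_k(c)=A\sqrt m\,\|c\|_{\widehat G_k^{-1}},$$

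and set $t_{ik}=\min\{t_{i,k-1},W_k(x_i)\}$ for all $i\le n$.

A level that is not rejected is *accepted*. If $\bar\gamma$ is rejected, return $b_0$ and $W=\infty$. Otherwise bisect on the grid $\{j2^{-3m-3}\bar\gamma:0\le j\le2^{3m+3}\}$, counting $0$ as rejected. This finds an accepted level $\widehat\gamma$ whose lower neighbor is rejected, whether or not acceptance is monotone. Return $\widetilde\beta=b_r$ and $W=W_r$ from the pass at level $\widehat\gamma$. The computation uses at most $(3m+4)r$ smooth convex minimizations.

**The benchmark.** Put

$$\gamma_*=\max_i|\varepsilon_i|,\qquad s_i=(1+e^{-2m})\gamma_*-|\varepsilon_i|,$$

and define

$$V_0=4K^2\gamma_*^2(X^TX)^{-1},\qquad V_k=K^2\Big(\sum_{i=1}^n\frac{x_ix_i^T}{s_i^2+x_i^TV_{k-1}x_i}\Big)^{-1}.\tag{5}$$

If $\gamma_*=0$, take $V_k=0$. Apart from the factor $K^2$, the matrix $V_k$ is a weighted least squares covariance. It treats the variance of observation $i$ as its squared distance to the boundary plus the uncertainty of its fitted value.

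By (A2), $s_i^2+x_i^TV_0x_i\le4\gamma_*^2$, so $V_1\preceq V_0$. The recursion is monotone, and hence $V_k\preceq V_{k-1}$ for all $k$.

THEOREM 1. *Assume (1), (A1) and (A2), and let $\mathcal C$ be a fixed set of at most $e^m$ vectors. With probability at least $1-e^{-m}$, both of the following hold:*

*(a) $|c^T(\widetilde\beta-\beta)|\le W(c)$ for all $c\in\mathcal C$;*

*(b) $W(c)^2\le c^TV_rc\le c^TV_0c$ for all $c\in\mathbb R^p$.*

**Proof.** Condition on the magnitudes $|\varepsilon_i|$. The case $\gamma_*=0$ is trivial, so assume $\gamma_*>0$.

*The starting value.* By Hoeffding's inequality, outside an event of probability $2ne^{-A^2m/2}$,

$$|x_i^T(b_0-\beta)|\le A\sqrt m\,\gamma_*\sqrt{h_i}\le\gamma_*/160\quad\text{for all }i.\tag{6}$$

On (6) we have $\gamma_*\le\bar\gamma\le5\gamma_*$, which leaves at most three possible values of $\bar\gamma$. We also have $|x_i^T(b_0-\beta)|\le t_{i0}\le\bar\gamma/80$.

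*One level.* Fix one of these values of $\bar\gamma$ and a positive grid level $\gamma$. Consider the pass with step (i) omitted, continued for as long as its minimizers exist and are unique. In this pass $t_{i,k-1}$ is measurable with respect to the $\sigma$-field $\mathcal F_{k-1}$ generated by $I_1,\dots,I_{k-1}$ and the signs in those batches. Put

$$S_{ik}=\gamma+4t_{i,k-1}-|\varepsilon_i|,\qquad H_k=\sum_{i\in U_k}\frac{x_ix_i^T}{S_{ik}^2},\qquad G_k=\sum_{i\in I_k}\frac{x_ix_i^T}{S_{ik}^2}.$$

Call round $k$ *regular* if all earlier rounds are successful and $S_{ik}\ge2t_{i,k-1}$ for all $i\le n$. Call it *successful* if it is regular and

$$H_k/(8r)\preceq G_k\preceq H_k/(2r),\tag{7}$$

$$|c^T(b_k-\beta)|\le\tfrac18A\sqrt m\,\|c\|_{G_k^{-1}}\quad\text{for }c\in\mathcal C\cup\{x_1,\dots,x_n\}.\tag{8}$$

Regularity of round $k$ is an $\mathcal F_{k-1}$-measurable event.

We claim that in a regular round $H_k$ is invertible and

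$$\|x_i\|_{H_k^{-1}}\le2t_{i,k-1}/L\le S_{ik}/L\quad\text{for all }i,\tag{9}$$

and that in a successful round

$$|x_i^T(b_k-\beta)|\le t_{ik}\ \ (i\le n),\qquad|c^T(b_k-\beta)|\le W_k(c)\ \ (c\in\mathcal C),\tag{10}$$

$$\frac L{\sqrt2}\|c\|_{H_k^{-1}}\le W_k(c)\le\sqrt{18}\,L\,\|c\|_{H_k^{-1}}\quad(c\in\mathbb R^p).\tag{11}$$

We prove these together by induction. Suppose that round $k$ is successful and satisfies (9). Then (7)–(9) give $|x_i^T(b_k-\beta)|\le t_{i,k-1}\le S_{ik}/2$. Hence $\frac49G_k\preceq\widehat G_k\preceq4G_k$. Together with (7) and (8), this yields (10) and (11).

Now suppose that round $k$ is regular and that (11) holds for the earlier rounds. For $j<k$ we have $0<S_{i,j+1}\le S_{ij}$, so

$$H_{j+1}\succeq H_j-G_j\succeq\Big(1-\frac1{2r}\Big)H_j.$$

Therefore $H_k\succeq H_j/2$ for all $j\le k$. By (11), $W_j(x_i)\ge(L/2)\|x_i\|_{H_k^{-1}}$ for $j<k$. Since $S_{i1}\le2\bar\gamma$, we have $H_1\succeq X^TX/(4\bar\gamma^2)$, so $t_{i0}$ satisfies the same lower bound. Taking the minimum gives (9).

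Next we bound the probability that a regular round is unsuccessful. Given $\mathcal F_{k-1}$, inequality (9) lets us apply (3) to $G_k$ with $\mu=L^2/(4r)=A^2m/4$. This controls the failure of (7). Given $I_k$ as well, the signs in $I_k$ are independent and uniform. On (7), Lemma 1 applies with $\delta=\sqrt8/(A\sqrt m)$ and $u=A\sqrt m/8$. This controls the failure of (8).

Since $p\le n\le e^m$, the resulting probability is at most $\exp(Cm-A^2m/C)$. There are at most $3r2^{3m+3}$ triples $(\bar\gamma,\gamma,k)$. So for large $A$, with probability at least $1-e^{-m}/2$, inequality (6) holds and every regular round at every level is successful. We work on this event.

*Coverage.* Restore step (i). It can stop a pass, but it does not alter any computed value. Suppose that $|x_i^T(b_{k-1}-\beta)|\le t_{i,k-1}$ for all $i$, that the earlier rounds are successful, and that the residual test in (i) is passed. Then $|\varepsilon_i|\le\gamma+2t_{i,k-1}$, so round $k$ is regular and hence successful. In particular, its batch spans $\mathbb R^p$.

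By induction, all rounds of every accepted pass are successful, and (10) gives (a). The same induction shows that every grid level $\gamma\ge\gamma_*$ is accepted. Consequently

$$\widehat\gamma\le\gamma_*+2^{-3m-3}\bar\gamma\le(1+e^{-2m})\gamma_*.\tag{12}$$

*Length.* The matrices $V_k$ depend only on the magnitudes. Each summand in (5) is at most $V_{k-1}^{-1}\preceq V_k^{-1}$. Each $i$ belongs to $U_k$ independently, with a common probability of at least $3/4$. By (3), outside a further event of probability $2pre^{-3K^2/32}\le e^{-m}/2$,

$$\sum_{i\in U_k}\frac{x_ix_i^T}{s_i^2+x_i^TV_{k-1}x_i}\succeq\frac38K^2V_k^{-1}\qquad(k=1,\dots,r).$$

Consider the pass at level $\widehat\gamma$. Suppose that $t_{i,k-1}^2\le x_i^TV_{k-1}x_i$ for all $i$, which is true for $k=1$. By (12),

$$S_{ik}^2\le(s_i+4t_{i,k-1})^2\le17(s_i^2+x_i^TV_{k-1}x_i).$$

Hence $H_k\succeq K^2V_k^{-1}/46$. Since $18\cdot46<32^2$, inequality (11) gives $W_k(c)^2\le c^TV_kc$ for all $c$. Taking $c=x_i$ continues the induction, and $k=r$ gives (b). $\square$

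EXAMPLE 2. Condition (A2) cannot be weakened by more than a factor of order $r$. Suppose that $k$ observations have their own mean $\theta$, so that their leverage is $1/k$, and that $2^{-k}\ge2e^{-m}$. For any $a\ne0$, if $\theta=y-a$ and their noise is $\pm a$, all $k$ responses equal $y$ with probability $2^{-k}$. On seeing these responses, an interval with coverage $1-e^{-m}$ under (A1) must contain $y-a$ with probability at least $1/2$. As $a$ is arbitrary, the interval is unbounded with probability at least $1/2$.

## 4 Robustness to heterogeneous noise

The bound $W(c)^2\le c^TV_0c$ protects the estimator when the boundary is rarely visited. We now show that the estimator exploits the boundary where it is visited, without being told where that is. The visiting observations need not span $\mathbb R^p$. This is the situation in which Knight (2020, section 4) found the $L_\infty$ estimator unstable.

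For a non-empty index set $T$, put $C_T=\sum_{i\in T}x_ix_i^T$ and $h_T=\max_{i\in T}x_i^TC_T^+x_i$, where $C_T^+$ is the Moore–Penrose inverse.

THEOREM 2. *Assume (1) and (A2). Let the $\varepsilon_i$ be independent and symmetric with $|\varepsilon_i|\le\gamma_0$. Suppose that for some $0<\alpha\le2$ and $\kappa>0$,*

$$P\{|\varepsilon_i|\ge\gamma_0(1-t)\}\ge\kappa t^\alpha\qquad(i\in T,\ 0\le t\le1).$$

*Put $w=(10K^2h_T/\kappa)^{1/\alpha}$. Assume that $w\le1$, $2\alpha m\ge\log n$ and $(1-\alpha/2)^r\log n\le\alpha$. Then with probability at least $1-2e^{-m}$,*

$$W(c)\le e\,\gamma_0\,w\,\big(c^TC_T^+c/h_T\big)^{1/2}\quad\text{for all }c\in\operatorname{span}\{x_i:i\in T\}.$$

For $\alpha\ge1$, the default values of $m$ and $r$ satisfy the last two conditions.

**Proof.** Since $h_T\ge1/n$ and $\kappa\le1$, we have $w\ge n^{-1/\alpha}\ge e^{-2m}$. Define $w_0=1$ and $w_k^2=w^\alpha w_{k-1}^{2-\alpha}$. Then $w\le w_k\le1$ and

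$$w_r/w=w^{-(1-\alpha/2)^r}\le e.$$

Let $T_k=\{i\in T:|\varepsilon_i|\ge\gamma_0(1-w_{k-1})\}$. Apply (3) with $\mu=10K^2$. With probability at least $1-e^{-m}$,

$$\sum_{i\in T_k}x_ix_i^T\succeq\tfrac12\kappa w_{k-1}^\alpha C_T\qquad(k=1,\dots,r).$$

Suppose that $x_i^TV_{k-1}x_i\le\gamma_0^2w_{k-1}^2$ for $i\in T$, which holds for $k=1$ by (A2). For $i\in T_k$ we have $s_i\le2\gamma_0w_{k-1}$. Therefore

$$V_k^{-1}\succeq\frac{\kappa w_{k-1}^{\alpha-2}}{10K^2\gamma_0^2}\,C_T=\frac{h_T}{\gamma_0^2w_k^2}\,C_T.$$

It follows that $c^TV_kc\le\gamma_0^2w_k^2\,c^TC_T^+c/h_T$ for $c$ in the range of $C_T$. Taking $c=x_i$ continues the induction. Theorem 1(b) completes the proof. $\square$

EXAMPLE 3. Use the default $m$ and $r$, so that $K^2$ is of order $\log n\log\log n$. The following bounds hold with probability at least $1-2/n$ for large $n$.

(a) Let the noise be uniform on $[-1,1]$. Suppose that (A2) holds, that $h=O(p/n)$, and that the eigenvalues of $X^TX/n$ are bounded away from zero. Theorem 2, with $T$ the whole sample, gives half-length $O(K^2\sqrt p/n)$ for each coefficient.

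(b) Knight's Example 3 is a simple regression on $i/n$, with $\varepsilon_i$ uniform on $[-(i/n)^\nu,(i/n)^\nu]$ for a fixed $\nu>0$. There the $L_\infty$ estimator is inconsistent. Theorem 1 gives error $O(K/\sqrt n)$, which is the rate he asked for, up to the factor $K$.

(c) Knight's Example 4 has the same design, and $\varepsilon_i$ has density (2) with $\gamma_0=1$ and exponent $(i/n)^{-\nu}$. Take $T=\{i:i/n\ge1-1/\log n\}$. Theorem 2 applies with $\alpha=1+O(1/\log n)$, $\kappa=1/2$ and $h_T$ of order $(\log n)/n$. The half-length is $O(K^2\log n/n)$ for the fitted value at $1$, and $O(K^2\log^2n/n)$ for the slope.

## 5 Efficiency for log-concave noise

In this section the $\varepsilon_i$ are independent with symmetric log-concave densities $f_i$. The benchmark is

$$R(c)=\inf_{\widehat\theta}\sup_\beta E_\beta(\widehat\theta-c^T\beta)^2,$$

where the estimator $\widehat\theta$ may depend on $f_1,\dots,f_n$.

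For $x\ge0$, let $\lambda_i(x)=f_i(x)/P(\varepsilon_i>x)$ be the hazard rate, taken to be $+\infty$ beyond the support. It is non-decreasing. We assume that the densities have a common edge in the following weak sense.

(A3) There are $\gamma_0>0$ and $\Lambda\ge1$ such that $P(\max_i|\varepsilon_i|>\gamma_0)\le e^{-m}$ and

$$(\gamma_0-x)\lambda_i(x)\le\Lambda\qquad(0\le x<\gamma_0,\ i\le n).$$

This covers two main cases.

* **Any common symmetric log-concave density**, with bounded or unbounded support. Choose $\gamma_0$ so that $P(|\varepsilon_1|>\gamma_0)=e^{-m}/n$. Then $(\gamma_0-x)\lambda_1(x)\le\int_0^{\gamma_0}\lambda_1=m+\log n$, so we may take $\Lambda=2m$.
* **The densities (2) with arbitrary exponents $\alpha_i\ge1$.** In the tail integral, bound $(\gamma_0+t)^{\alpha_i-1}$ below by its value at $t=x$. This gives $(\gamma_0-x)\lambda_i(x)\le\alpha_i$, so we may take $\Lambda=\max_i\alpha_i$.

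We need a lower bound on $R(c)$ that accounts for all the nuisance coefficients, which two-point bounds such as those of Lin *et al.* (2019) do not. The first step reveals the rough quantile level of each error. Quantile scales play a related role in Wang and Gao (2026).

LEMMA 2. *For independent noise with symmetric log-concave densities,*

$$R(c)\ge C^{-1}E\,c^T\Big(\sum_i\lambda_i(|\varepsilon_i|)^2x_ix_i^T\Big)^{-1}c.$$

**Proof.** Drop the index $i$, and let $F$ be the distribution function. On the interior of the support put $u=\log\{F/(1-F)\}$. Then $\lambda(|x|)\le u'(x)\le2\lambda(|x|)$.

Bounding $\log f$ by its tangent in the tail integral gives $|f'/f|\le\lambda(|x|)$ almost everywhere. Hence $|(\log u')'|\le2u'$. So $u'$ varies by a factor of at most $e^4$ on any interval where $u$ varies by at most $2$.

Let $J=u(\varepsilon)+N$, where $N$ is independent of $\varepsilon$ with density $q(y)=\cos^2(\pi y/2)$ on $[-1,1]$. Given $J$, the density of $\varepsilon$ is proportional to $f(x)q(J-u(x))$. It has a compactly supported Lipschitz square root, and its score is

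$$f'/f-u'\cdot(q'/q)(J-u).$$

The variable $u(\varepsilon)$ is logistic, so its density varies by a factor of at most $e^2$ on $[J-1,J+1]$. Therefore $E\{(q'/q)^2(N)\mid J\}\le e^2\pi^2$. The Fisher information $I(J)$ of the conditional density thus satisfies $I(J)\le C\lambda(|\varepsilon|)^2$ almost surely.

Construct such labels $J_i$ independently for all $i$. Their law does not involve $\beta$. Conditionally on them, apply the van Trees inequality (Gill and Levit, 1995). For a smooth compactly supported prior with information matrix $I_\pi$, it bounds the Bayes risk below by

$$c^T\Big(I_\pi+\sum_iI_i(J_i)x_ix_i^T\Big)^{-1}c.$$

Average over the labels, and dilate the prior so that $I_\pi$ decreases to zero. $\square$

The weights in Lemma 2 may have infinite mean. The next lemma shows that their heavy tails cost only a logarithm.

LEMMA 3. *Let $v_i\in\mathbb R^p$ be unit vectors and $\ell_i>0$, with $\sum\ell_iv_iv_i^T\preceq I$. Let the $\xi_i$ be independent and uniform on $(0,1)$, and put $\Pi=\sum(\ell_i/\xi_i)^2v_iv_i^T$. Then for some $y_0$ with $1\le y_0\le C\log(ep)$,*

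$$E(y_0I+\Pi)^{-1}\succeq I/(4y_0).$$

**Proof.** We have $\ell_i\le1$ and $\sum\ell_i\le p$. The event that $\xi_i\ge\ell_i/(2p)$ for all $i$ has probability at least $1/2$. Condition on it. The $\xi_i$ remain independent, with densities at most $2$, and $E\Pi\preceq4pI$.

For $y\ge1$ put $G=(yI+\Pi)^{-1}$ and $\psi(y)=\|E\,\Pi G\|$. Then $\psi(y)\le4p/y$. Since $yG=I-\Pi G$, it suffices to find $y_0$ with $\psi(y_0)\le1/2$.

Write $P_i=(\ell_i/\xi_i)^2$. Let $G_i$ be $G$ with term $i$ removed from $\Pi$, and put $g_i=v_i^TG_iv_i\le1$. Define

$$M_{i1}(g)=E\frac{P_i}{1+P_ig},\qquad M_{i2}(g)=E\frac{P_i}{(1+P_ig)^2}.$$

Direct integration gives $M_{i1}(g)\le\pi\ell_ig^{-1/2}$.

For $g\le1$, the ratio $M_{i2}/M_{i1}$ is the mean of $t^2/(1+t^2)$ under the density proportional to $1/(1+t^2)$ on an interval $[t_0,t_1]$, where $t_0\ge0$ and $t_1=1/(\ell_i\sqrt g)\ge1$. This mean increases with both endpoints, and it exceeds $1/6$ for $[0,1]$. Hence $M_{i2}\ge M_{i1}/6$.

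The identity $Gv_i=G_iv_i/(1+P_ig_i)$ and independence give

$$E\,c^T\Pi Gc=\sum_iE\{M_{i1}(g_i)(c^Tv_i)(v_i^TG_ic)\},$$

$$E\,c^TG\Pi Gc=\sum_iE\{M_{i2}(g_i)(v_i^TG_ic)^2\}.$$

Apply the Cauchy–Schwarz inequality to the first sum, and use $G\Pi G\preceq\Pi G/y$. For unit $c$ this gives

$$(E\,c^T\Pi Gc)^2\le6\pi\Big\{\sum_i\ell_i(c^Tv_i)^2Eg_i^{-1/2}\Big\}\frac{E\,c^T\Pi Gc}y.$$

Thus $\psi(y)\le6\pi y^{-1}\max_iEg_i^{-1/2}$.

For $t\ge y$,

$$g_i\ge v_i^T(tI+\Pi)^{-1}v_i=\{1-v_i^T\Pi(tI+\Pi)^{-1}v_i\}/t.$$

Markov's inequality therefore gives $P(1/g_i>2t)\le2\psi(t)$. Put $\Psi(y)=\int_y^\infty t^{-1/2}\psi(t)\,dt$. Integrating the tail bound gives $Eg_i^{-1/2}\le\sqrt2\{\sqrt y+\Psi(y)\}$, and so

$$\psi(y)\le C\{y^{-1/2}+\Psi(y)/y\}.\tag{13}$$

Consequently $-\Psi'(y)\le C/y+Cy^{-3/2}\Psi(y)$, while $\Psi(p^2)\le8$. Gronwall's inequality on $[1,p^2]$ gives $\Psi(1)\le C\log(ep)$. By (13), $\psi(y_0)\le1/2$ when $y_0$ is a large constant times $\log(ep)$. $\square$

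THEOREM 3. *Assume (1), (A2) and (A3), with independent symmetric log-concave noise, and let $2^r\ge\log n$. Then with probability at least $1-4e^{-m}$,*

$$W(c)\le C\,\Lambda\,m\,r\,\sqrt{\log(ep)}\,\sqrt{R(c)}\qquad\text{for all }c\in\mathbb R^p.$$

With the default $m$ and $r$, the factor multiplying $\sqrt{R(c)}$ is $O((\log n)^{5/2}\log\log n)$ for every common symmetric log-concave density. For the heterogeneous densities (2) it is $O(\max_i\alpha_i\cdot\log n\log\log n\sqrt{\log(ep)})$.

**Proof.** Put $z_i=\min\{\gamma_0,\Lambda/\lambda_i(|\varepsilon_i|)\}$. By (A3), $z_i\ge\gamma_0-|\varepsilon_i|$.

*A scaling inequality.* We first show that

$$P(z_i\le at)\le a\,P(z_i\le t)\qquad(0<t<\gamma_0,\ 0<a\le1).\tag{14}$$

For $v\in(0,1]$, let $x(v)\ge0$ solve $P(|\varepsilon_i|>x)=v$, and put

$$\zeta(v)=\frac\Lambda{\lambda_i(x(v))}=\frac{\Lambda v}{2f_i(x(v))}.$$

Then $z_i$ has the law of $\min\{\gamma_0,\zeta(\xi)\}$ with $\xi$ uniform. The function $\zeta$ is continuous and non-decreasing, and $\zeta(1)\ge\gamma_0$. So if $v=P(z_i\le t)>0$ with $t<\gamma_0$, then $\zeta(v)=t$. By unimodality, $\zeta(v)/v$ is non-increasing. This proves (14). Letting $t$ increase to $\gamma_0$ also gives $P(z_i\le t)\le t/\gamma_0$ for $t<\gamma_0$.

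Let $\omega_i(t)=E(z_i^2+t^2)^{-1}$. By (14), given $z_i\le t$, the variable $z_i$ is stochastically larger than a uniform variable on $(0,t)$. Splitting the expectation at $z_i=t$ gives

$$\omega_i(at)\le2\omega_i(t)+\frac{\pi P(z_i\le t)}{2at^2}\le\frac6a\,\omega_i(t)\qquad(0<t<\gamma_0,\ 0<a\le1).\tag{15}$$

*A deterministic recursion.* Define

$$\bar V_0=16K^2\gamma_0^2(X^TX)^{-1},\qquad u_{ik}^2=x_i^T\bar V_kx_i,\qquad\bar V_k=8K^2\Big(\sum_i\omega_i(u_{i,k-1})x_ix_i^T\Big)^{-1}.$$

By (A2), $u_{i0}<\gamma_0$. Hence $\bar V_1\preceq\bar V_0$, and the sequence decreases.

Let $\rho_k\ge1$ be the least number with $\bar V_{k-1}\preceq\rho_k\bar V_k$. Each term $\omega_i(u_{i0})x_ix_i^T$ is at most $\bar V_0^{-1}$, so $\rho_1\le n$. By (15), $\rho_{k+1}\le6\sqrt{\rho_k}$; this is the contraction argument of Cohen and Peng (2015). Therefore

$$\rho_{r+1}\le36\,n^{2^{-r}}\le100.\tag{16}$$

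Let $\mathcal E$ be the event that

$$4K^2\bar V_k^{-1}\preceq\sum_i\frac{x_ix_i^T}{z_i^2+u_{i,k-1}^2}\preceq16K^2\bar V_k^{-1}\qquad(k=1,\dots,r+1).$$

By (3) with $\mu=8K^2$, its complement has probability at most $\min(e^{-m},1/8)$.

*The upper bound on $W$.* Outside an event of probability $2e^{-m}$, we have $\gamma_*\le\gamma_0$ and $\min_iz_i\ge e^{-2m}\gamma_0$. Then $s_i\le2z_i$ for all $i$. If $\mathcal E$ also occurs, induction in (5) gives $V_k\preceq\bar V_k$ for $k\le r$. By Theorem 1, with probability at least $1-4e^{-m}$,

$$W(c)^2\le c^T\bar V_rc\quad\text{for all }c.\tag{17}$$

*The lower bound on $R$.* Choose coordinates in which $\bar V_r=I$. Write $x_i=u_iv_i$, where $u_i=u_{ir}$ and $|v_i|=1$. Put

$$\ell_i=u_i^2\omega_i(u_i)/(800K^2).$$

By (16), $\sum\ell_iv_iv_i^T=\bar V_{r+1}^{-1}/100\preceq I$.

Let $D_i=u_i^2/z_i^2$. We have $P(z_i\le u_i)\le2u_i^2\omega_i(u_i)$. So (14) gives

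$$P(D_i\ge y)\le1600K^2\ell_i\,y^{-1/2}\qquad(y\ge1).$$

We can therefore construct independent uniform variables $\xi_i$ such that

$$D_i\mathbf 1(D_i\ge1)\le(1600K^2\ell_i/\xi_i)^2.$$

Also $D_i\mathbf 1(D_i<1)\le2u_i^2/(z_i^2+u_i^2)$. Take $\Pi$ and $y_0$ from Lemma 3. On $\mathcal E$,

$$\sum_i\frac{x_ix_i^T}{z_i^2}\preceq3200K^2I+(1600K^2)^2\,\Pi\preceq(1600K^2)^2(y_0I+\Pi).$$

Since $(y_0I+\Pi)^{-1}\preceq I/y_0$ and $P(\mathcal E^c)\le1/8$, Lemma 3 gives

$$E\{\mathbf 1_{\mathcal E}(y_0I+\Pi)^{-1}\}\succeq I/(8y_0).$$

Finally, $\lambda_i(|\varepsilon_i|)\le\Lambda/z_i$, so Lemma 2 yields

$$R(c)\ge\frac{c^T\bar V_rc}{C\Lambda^2K^4\log(ep)}.$$

Combine this with (17), and recall that $K^2$ is a constant multiple of $mr$. $\square$

EXAMPLE 4. The factor $m$ in Theorem 3 is necessary for any interval with our coverage. In the location model, let $P_0$ be the law of a uniform sample on $[-1,1]$. The midrange shows that $\sqrt{R(1)}\le\sqrt2/n$.

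Put $a=m/(2n)$. Let $P_+$ and $P_-$ be the laws of uniform samples on $[-1,1+2a]$ and $[-1-2a,1]$, whose centers are $a$ and $-a$. Then

$$dP_0/dP_\pm\le(1+a)^n\le e^{m/2}.$$

An interval with coverage $1-e^{-m}$ under $P_+$ and $P_-$ thus contains both $a$ and $-a$ with $P_0$-probability at least $1-2e^{-m/2}$. Its half-length is then at least $m/(2n)$. In this model Theorem 3 holds with $\Lambda=1$, so it is sharp up to the factor $r$, which is of order $\log\log n$ by default. We do not know whether the factors $r$ and $\sqrt{\log(ep)}$, or the factor $\Lambda$, can be removed in general.

## References

Bai, E.-W., Fu, M., Tempo, R., Ye, Y., 2000. Convergence results of the analytic center estimator. IEEE Transactions on Automatic Control 45, 569-572.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities. Oxford University Press.

Cohen, M.B., Peng, R., 2015. $\ell_p$ row sampling by Lewis weights. Proceedings of the 47th ACM Symposium on Theory of Computing, 183-192.

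Compton, S., Schramm, T., 2026. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

Csáji, B.Cs., Campi, M.C., Weyer, E., 2015. Sign-perturbed sums: a new system identification approach for constructing exact non-asymptotic confidence regions in linear regression models. IEEE Transactions on Signal Processing 63, 169-181.

Gill, R.D., Levit, B.Y., 1995. Applications of the van Trees inequality: a Bayesian Cramér-Rao bound. Bernoulli 1, 59-79.

Kao, Y.-C., Xu, M., Zhang, C.-H., 2024. Choosing the $p$ in $L_p$ loss: adaptive rates for symmetric mean estimation. Proceedings of the 37th Conference on Learning Theory.

Knight, K., 2010. On the asymptotic distribution of the analytic center estimator. IMS Collections 7, 123-133.

Knight, K., 2020. On the asymptotic distribution of the $L_\infty$ estimator in linear regression. Manuscript, University of Toronto.

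Lee, Y.T., Sidford, A., 2014. Path finding methods for linear programming. Proceedings of the 55th IEEE Symposium on Foundations of Computer Science, 424-433.

Lei, L., Bickel, P.J., El Karoui, N., 2018. Asymptotics for high dimensional regression M-estimates: fixed design results. Probability Theory and Related Fields 172, 983-1079.

Lin, Y., Martin, R., Yang, M., 2019. On optimal designs for nonregular models. Annals of Statistics 47, 3335-3359.

Tropp, J.A., 2012. User-friendly tail bounds for sums of random matrices. Foundations of Computational Mathematics 12, 389-434.

Vaidya, P.M., 1996. A new algorithm for minimizing convex functions over convex sets. Mathematical Programming 73, 291-341.

Wang, Q., Gao, C., 2026. Instance-optimal adaptive location estimation via multiscale mid-summaries. arXiv:2609.20749.

Yi, Y., Neykov, M., 2024. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. Bernoulli 30, 534-553.
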